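# Limits of the Gaussian rate formula for the Gibbs sampler on log-concave hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for two-level location models in $\mathbb R^p$ with a flat prior and symmetric, isotropic, log-concave errors. With one group, we find for every hidden error law the order of the relaxation time of the centred sampler under the worst observation error. For independent exponential power coordinates of index $\beta$, it exceeds the Gaussian value by a factor of order $\min(\beta,p)$ at equal scales. For $p\ge2$, every linear parametrisation other than the centred and non-centred ones can be arbitrarily slow. Slowness also occurs in the bulk of the posterior. For large $p$ we construct two error laws, equal up to a permutation of coordinates, for which at equal scales every scalar partial non-centring leaves a coordinate correlated for $\exp(c\sqrt{\log p})$ iterations. With any fixed number $m\ge4$ of groups, a second construction gives the same bound for hybrid and interweaving samplers, for most data sets.

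## 1. Introduction

A hierarchical model can be written in many equivalent ways, and the choice among them often decides whether the Gibbs sampler is usable. For Gaussian linear models the choice is well understood. The convergence rate is an explicit function of the error variances [6, 16], and a suitable partial non-centring gives independent draws [13]. These formulae are widely used as a guide for other models.

Papaspiliopoulos and Roberts [12] showed that the guide fails for heavy tails. With a Cauchy error at one level, either the centred or the non-centred sampler may lose geometric ergodicity. Their findings for light tails are reassuring. When both errors are double exponential, Gaussian or of a lighter exponential power type, both samplers are geometrically ergodic. They draw the heuristic conclusion that lighter tails bring more stability, recommend a hybrid of the two samplers, and leave quantitative rates aside.

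All of these light-tailed laws are log-concave. The natural strengthening of [12] would therefore say that log-concave errors give the Gaussian relaxation time up to a universal constant. For the centred sampler in the basic one-group model, three known results suggest that this might hold in every dimension.

- If the two errors have the same law, the rate is exactly $1/2$, by the argument of Dembo, Kagan and Shepp [5].
- If both errors have independent coordinates, the rate is that of the worst coordinate [17].
- If the hidden error is Gaussian, the algorithm is the proximal sampler, and its rate is controlled by the Poincaré constant of the other error [4], [7, Theorem 1.1]. By the Kannan–Lovász–Simonovits (KLS) theorem [2, 3], that constant is controlled by the covariance.

In this paper we show that the strengthening holds in one dimension and fails in general. For each hidden error law we determine the worst case up to universal constants, in terms of the total variation of its density. That lower bound comes from the far tails of the posterior. Our main construction shows that the failure can also be seen in a single coordinate of a stationary run. It gives independent isotropic log-concave vectors $A,B\in\mathbb R^p$ such that $A+B$ determines the coordinate $A_1$ with mean square error at most $C\exp(-c\sqrt{\log p})$. The best linear predictor has error $1/2$.

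Two other lines of work are close. Ascolani, Lavenant and Zanella [1] bound the rate of Gibbs samplers for smooth, strongly log-concave targets by a condition number. Our examples show that covariances cannot take its place, even for two independent additive errors. Examples 3.3 and 3.4 of [14] show that errors with hard edges slow the sampler for a scalar parameter as the number of groups grows. Here the number of groups is fixed and the parameter has the same dimension as the errors.

Section 2 gives the model and previews the main construction. Section 3 states the results for one group, and Section 4 treats hybrid samplers with several groups. Section 5 discusses what remains open. All theorems are proved in Section 6.

## 2. Model, parametrisations and motivation

### 2.1. Log-concave location models

Let $\mathcal F_p$ be the set of everywhere positive log-concave densities on $\mathbb R^p$ which satisfy $f(-z)=f(z)$ and have identity covariance. Such densities are continuous and bounded. We consider
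$$Y=X+\sigma_1Z_1,\qquad X=\Theta+\sigma_2Z_2, \tag{1}$$
where $\Theta$ has a flat prior on $\mathbb R^p$, and the observation error $Z_1$ and hidden error $Z_2$ are independent with densities $f_1,f_2\in\mathcal F_p$. For $p=1$ this is the simplified model of [12]. We put $\tau=\sigma_1/\sigma_2$.

The letters $c,C$ denote positive constants whose values may change. They are universal unless stated otherwise, and $\asymp$ denotes equality up to such constants.

### 2.2. Gibbs sampling under linear parametrisations

For a $p\times p$ matrix $R$, let $\mathcal P_R$ be the Gibbs sampler which alternately updates $U=X-R\Theta$ and $\Theta$. When $R=\rho I$ we write $\mathcal P_\rho$. Thus $\mathcal P_0$ is centred and $\mathcal P_1$ is non-centred.

Given $Y=y$, the vectors $A=(X-y)/\sigma_1$ and $B=(\Theta-X)/\sigma_2$ are independent with densities $f_1$ and $f_2$. Up to additive constants,
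$$\Theta=\sigma_1A+\sigma_2B,\qquad U=\sigma_1(I-R)A-\sigma_2RB .$$
The chain of $\Theta$ values is reversible and positive. Its $L^2$ convergence rate $r_R$ is the squared maximal correlation of $U$ and $\Theta$ [9]. Hence its *relaxation time* is
$$T_R:=\frac1{1-r_R}=\sup_g\frac{\operatorname{Var}g(\Theta)}{\mathbf E\operatorname{Var}(g(\Theta)\mid U)}=\sup_g\frac{\operatorname{Var}g(U)}{\mathbf E\operatorname{Var}(g(U)\mid \Theta)} . \tag{2}$$
It does not depend on $y$.

### 2.3. A motivating example

Take the density proportional to $\exp(-\|\cdot\|_\infty)$ on $\mathbb R^3$, and let $\xi$ have this law rescaled to unit variances. Put $Q(\xi)=\xi_1\xi_2\xi_3$. Then
$$\mathbf E\,\xi_1^2\xi_2^2=2.1,\qquad \mathbf E\,Q(\xi)^2=7.56 .$$
Suppose that each coordinate is observed with an independent error of small variance $x$. Then $Q(\xi)$ is known with error variance about $6.3x$, which becomes $5x/6$ after $Q$ is standardised. So the output is known more accurately than the inputs. Covariances do not reveal this, since $Q(\xi)$ is uncorrelated with $\xi$.

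After a slight change of the law of $\xi$, a standardised sum of $k$ such products can be made a coordinate of a log-concave vector, up to a perturbation of variance $O(1/k)$. Suppose that $B$ is built in this way. An estimate of an output coordinate of $B$, subtracted from $A+B$, gives an equally good estimate of the same coordinate of $A$. That coordinate can serve as an input in $A$, and so on. Each exchange reduces the error by a constant factor until it reaches order $1/k$. Section 6 carries this out on a tree.

## 3. Convergence of the Gibbs sampler for log-concave errors

### 3.1. Gaussian models

When both errors are Gaussian, and $\kappa=\sigma_2^2/(\sigma_1^2+\sigma_2^2)$, the rate in every dimension is [12, 13]
$$r_\rho=\frac{(\rho-(1-\kappa))^2}{\rho^2\kappa+(1-\rho)^2(1-\kappa)} . \tag{3}$$
In particular $T_0=1+\tau^2$, $T_1=1+\tau^{-2}$ and $T_{1-\kappa}=1$. Linear test functions in (2) show that no other errors in $\mathcal F_p$ give a smaller rate.

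### 3.2. The centred and non-centred samplers

Define the *roughness* of $f\in\mathcal F_p$ by
$$s(f)=\max_{|v|=1}\int|v\cdot\nabla f(z)|\,dz .$$

**Theorem 3.1.** *For every $p\ge1$, $\tau>0$ and $f_2\in\mathcal F_p$,*
$$\sup_{f_1\in\mathcal F_p}T_0\ \asymp\ 1+\tau^2s(f_2)^2 .$$
*Likewise, $\sup_{f_2\in\mathcal F_p}T_1\asymp1+\tau^{-2}s(f_1)^2$ for every $f_1\in\mathcal F_p$.*

The upper bound follows from the KLS theorem by a standard conductance argument. The point of the theorem is that this bound cannot be improved for any hidden error law.

**Proposition 3.2.** *Let $f\in\mathcal F_p$.*

1. *We have $1/\sqrt3\le s(f)\le15p$.*
2. *If $f$ has independent coordinates, then $s(f)\le2\sqrt p$.*
3. *If the coordinates are independent with density proportional to $\exp(-|z/a_\beta|^\beta)$, where $\beta\ge1$ and $a_\beta$ gives unit variance, then $s(f)^2\asymp\min(\beta,p)$.*

| Hidden error | Order of $\sup_{f_1}T_0$ |
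|---|---|
| Any law in $\mathcal F_1$ | $1+\tau^2$ |
| Independent double exponential or Gaussian coordinates | $1+\tau^2$ |
| Independent exponential power coordinates, $\beta>2$ | $1+\tau^2\min(\beta,p)$ |
| Worst law with independent coordinates | $1+\tau^2p$ |

*Table 1. Worst-case relaxation time of the centred sampler.*

*Remark 1.* The first row makes the nine light-tailed cases of [12, Table 2] quantitative. The third shows that, in high dimension, lighter tails can make the worst-case rate worse. This does not conflict with [12], whose classification is qualitative and concerns a scalar parameter.

### 3.3. Other linear parametrisations

**Theorem 3.3.** *Fix $p\ge2$, the scales $\sigma_1,\sigma_2>0$ and a $p\times p$ matrix $R$. Then $\sup_{f_1,f_2\in\mathcal F_p}T_R$ is finite if and only if $R=0$ or $R=I$.*

*Remark 2.* The choice $\rho=1-\kappa$ gives independent draws for Gaussian errors. By Theorem 3.3 it can be arbitrarily slow, already in the plane, for log-concave errors with the same covariances. A related failure of partial non-centring was noted in [12] for Cauchy errors.

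### 3.4. Slow mixing in the bulk

The lower bounds above use regions of very small posterior probability, which a chain started near the mode might never visit. The next result concerns a coordinate of the stationary chain.

**Theorem 3.4.** *There is $c_0>0$ with the following property. For all integers $p,k$ with $2\le k\le\exp(c_0\sqrt{\log p})$ there are $f_1,f_2\in\mathcal F_p$, equal up to a permutation of coordinates, such that $s(f_i)^2\le Ck$ and the following hold.*

1. *If $A\sim f_1$ and $B\sim f_2$ are independent, then for all real $a,b$,*
$$\mathbf E\operatorname{Var}(aA_1\mid aA+bB)\le C\max(a^2,b^2)/k .$$
2. *If $\sigma_1=\sigma_2$, then $T_\rho\ge ck$ for every $\rho\in\mathbb R$. Moreover, under $\mathcal P_\rho$ the first coordinate of $X$ (if $\rho\le1/2$) or of $X-\Theta$ (if $\rho\ge1/2$) has stationary autocorrelation at least $1/2$ at all lags up to $ck$.*
3. *If $\sigma_1\le\sigma_2$, then $T_0\asymp1+k\tau^2$.*

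*Remark 3.* At equal scales, $f_1=f_2$ gives $T_0=T_1=2$. Relabelling the coordinates of one error can therefore raise both relaxation times from $2$ to $c\exp(c_0\sqrt{\log p})$, which eventually exceeds every power of $\log p$.

*Remark 4.* The lower bound in part 3 is proved with a linear test function. So the roughness in Theorem 3.1 cannot be replaced by a smaller power of itself, even if only linear functions are of interest.

## 4. Random effects models and hybrid samplers

In model (1) the hybrid recommended in [12] removes all these difficulties. Independence of $A$ and $B$ gives
$$\operatorname{Var}\mathbf E(g(\Theta)\mid A)+\operatorname{Var}\mathbf E(g(\Theta)\mid B)\le\operatorname{Var}g(\Theta),$$
so an equal mixture of $\mathcal P_0$ and $\mathcal P_1$ has relaxation time at most $2$. The interweaving sampler of Yu and Meng [18] even gives independent draws.

This protection is lost with several groups. Consider
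$$Y_i=X_i+Z_{1i},\qquad X_i=\Theta+Z_{2i},\qquad i=1,\dots,m, \tag{4}$$
with a flat prior and independent errors $Z_{1i}\sim f_1$, $Z_{2i}\sim f_2$. Put $\tilde X_i=X_i-\Theta$. By a *basic update* we mean a draw of $X$ given $\Theta$, of $\Theta$ given $X$, or of $\Theta$ given $\tilde X$, always conditionally on the data. The centred, non-centred, hybrid and interweaving samplers all consist of basic updates. For Gaussian errors the first three have rate $1/2$, whatever $m$ and $p$.

**Theorem 4.1.** *Fix $m\ge3$. There are $c_1,c_2>0$, depending only on $m$, with the following property. Let $p\ge3$ and $k\ge2$ be integers such that*
$$\log^2k\le c_1\log p\quad(m\ge4),\qquad k\log k\le c_1\log p\quad(m=3).$$
*Then there are $f_1,f_2\in\mathcal F_p$, equal up to a permutation of coordinates, such that for every $\alpha\in(0,1)$ and every true value of $\Theta$ the following hold with probability at least $1-\alpha$ over data from (4).*

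1. *In stationarity, the values of the first coordinate of $\Theta$ before and after any $n\le c_2\alpha^3k$ basic updates have correlation at least $1/2$. The order of the updates may be fixed, or random and independent of the state.*
2. *Every mixture of $\mathcal P_0$ and $\mathcal P_1$ has relaxation time at least $c_2\alpha^3k$.*

The slowdown is thus at least of order $\exp(c\sqrt{\log p})$ for $m\ge4$, and of order $\log p/\log\log p$ for $m=3$.

The proof constructs a log-concave location family in which $m$ observations determine one coordinate of the location almost exactly. Three is the smallest $m$ for which a symmetric family can do this. For $m=2$, the map $(Z,Z')\mapsto(-Z',-Z)$ preserves the joint law and the difference of two errors, and reverses their mean. The difference is therefore useless for predicting the mean in squared error.

## 5. Discussion

For a scalar parameter and one group, the Gaussian formula gives the right order for the centred and non-centred samplers under all symmetric log-concave errors. For a vector parameter, light tails and matching covariances are not enough. The two classical parametrisations retain a guarantee that no other linear parametrisation has, but it depends on the roughness of the errors. Combining them gives a dimension-free guarantee for one group, and no such guarantee for three or more.

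Our error laws are designed to be extreme. They show which hypotheses a general theorem needs, and we do not suggest that they are typical in applications.

Three questions are left open. First, we prove no upper bound matching $\exp(c\sqrt{\log p})$ for the slowdown of linear functions. The exponent arises from a tree of depth about $\log k$ and degree about $k$. Secondly, Theorem 3.4 covers scalar non-centring only, and a matrix adapted to the construction may mix faster. Thirdly, we do not know whether the hybrid sampler has a dimension-free rate for typical data when $m=2$.

## 6. Proofs of main results

We use the following standard facts, for which see [10]. Marginals and convolutions of log-concave functions are log-concave. A centred log-concave law on $\mathbb R$ with unit variance has density at most $1$, and each of its moments is bounded by a constant depending only on the order.

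We also use the KLS theorem [2, 3] in its isoperimetric form; see [11] for the equivalence with the Poincaré form. It states that if $A$ is isotropic and log-concave, $h$ is Lipschitz and $\mu$ is a median of $h(A)$, then
$$\mathbf E|h(A)-\mu|\le C\,\mathbf E|\nabla h(A)| . \tag{5}$$

We begin with two lemmas.

**Lemma 6.1.** *Let $F$ have mean zero and variance one under the posterior.*

1. *If $\mathbf E\operatorname{Var}(F\mid\Theta)$ and $\mathbf E\operatorname{Var}(F\mid U)$ are at most $\epsilon^2$, then $T_R\ge1/(5\epsilon^2)$.*
2. *Suppose that each of $n$ successive Gibbs updates conditions on a variable $V$ with $\mathbf E\operatorname{Var}(F\mid V)\le\epsilon^2$. In stationarity, the values of $F$ before and after them have correlation at least $1-\epsilon\sqrt n$.*

**Proof.** 1. The function $g=\mathbf E(F\mid\Theta)$ has variance at least $1-\epsilon^2$, and $\|g-\mathbf E(F\mid U)\|_2\le2\epsilon$. Hence $T_R\ge\max\{1,(1-\epsilon^2)/(4\epsilon^2)\}\ge1/(5\epsilon^2)$.

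2. Each update acts on $L^2$ as an orthogonal projection $P$. For any $h$, the decomposition $F-Ph=(F-PF)+P(F-h)$ is orthogonal, so $\|F-Ph\|_2^2\le\epsilon^2+\|F-h\|_2^2$. By induction $\|F-P_1\cdots P_nF\|_2^2\le n\epsilon^2$. Now take the inner product with $F$. ∎

**Lemma 6.2.** *Let $B=(B_1,B')$ have a positive log-concave density $f$, and put $s_1(f)=\int|\partial_1f|$. Let $\mu(z')$ be the smallest maximiser of $f(\cdot,z')$. Then, for $h\ge0$,*
$$\mathbf P(|B_1-\mu(B')|>h)\le e^{-s_1(f)h/2}.$$
*In addition,*
$$\mathbf E\operatorname{Var}(B_1\mid B')\le\frac8{s_1(f)^2},\qquad \operatorname{Var}B_1\ge\frac1{3s_1(f)^2}.$$

**Proof.** By unimodality, $s_1(f)=2\int\max_tf(t,z')\,dz'$. For the intervals $I(u,z')=\{t:f(t,z')>u\}$ we have
$$O(h):=\int\min\{f(z),f(z+he_1)\}\,dz=\int\!\!\int_0^\infty(|I(u,z')|-h)_+\,du\,dz' .$$
The first expression shows that $O$ is log-concave. The second shows that $O(0)=1$ and $O'(0+)=-s_1(f)/2$. Therefore $O(h)\le e^{-s_1(f)h/2}$.

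A non-empty $I(u,z')$ contains $\mu(z')$, so its part farther than $h$ from that point has length at most $(|I(u,z')|-h)_+$. This gives the tail bound, and integration gives the bound on the conditional variance. Finally, the density of $B_1$ is at most $s_1(f)/2$, and a density bounded by $M$ has variance at least $1/(12M^2)$. ∎

**Proof of Proposition 3.2.** 1. The lower bound is in Lemma 6.2. For the upper bound write $f=e^{-V}$ and let $Z\sim f$. Symmetry and convexity give $0\le V(z)-V(0)\le z\cdot\nabla V(z)$, and integration by parts gives $\mathbf E\,Z\cdot\nabla V(Z)=p$. So the symmetric convex set $\{V\le V(0)+2p\}$ has probability at least $1/2$.

This set contains $v/5$ for every unit vector $v$. Otherwise it would lie in a slab of width $2/5$, whose probability is at most $2/5$. Convexity, applied at the points $\pm v/5$, now yields
$$\tfrac15|v\cdot\nabla V(z)|\le V(v/5)-V(z)+z\cdot\nabla V(z)\le2p+z\cdot\nabla V(z).$$
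Taking expectations gives $s(f)\le15p$.

2. Each $\int|\partial_if|$ is twice the maximum of a marginal density, so it is at most $2$. Also $\sum|v_i|\le\sqrt p$.

3. We have $a_\beta\asymp1$, and $s(f)=\max_v\mathbf E|\sum v_i\zeta_i|$, where $\zeta_i=\beta a_\beta^{-1}\operatorname{sgn}(Z_i)|Z_i/a_\beta|^{\beta-1}$. Since
$$\mathbf E\zeta_i^2=\frac{\beta\,\Gamma(2-1/\beta)}{a_\beta^2\,\Gamma(1+1/\beta)}\le C\beta,$$
the upper bound follows from Cauchy–Schwarz and part 2.

For the lower bound, the event $a_\beta\le|Z_i|\le a_\beta(1+1/\beta)$ has probability at least $c/\beta$, and on it $|\zeta_i|\ge c\beta$. Let $n=\min(p,\lfloor\beta\rfloor)$. The signs of the $\zeta_i$ are independent and fair given their moduli, so
$$\mathbf E\Big|\sum_{i\le n}\zeta_i\Big|\ge\mathbf E\max_{i\le n}|\zeta_i|\ge c\beta\{1-(1-c/\beta)^n\}\ge cn .$$
Dividing by $\sqrt n$ completes the proof. ∎

The next two proofs use log-concave laws with a long thin spike.

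**Lemma 6.3.** *Fix $p$. For large $K$ there are symmetric isotropic log-concave vectors $A=(A_1,A')\in\mathbb R^p$ and points $t_K$ with the following properties as $K\to\infty$. Here $q_K$ is the density of $A_1$.*

1. *$q_K(t_K)\to0$. The ratio $q_K(t_K+t)/q_K(t_K)$ tends to $e^{-\sqrt2t}$ for each $t$, and is at most $e^{2|t|}$.*
2. *$|A'|\le2\sqrt p$. For each $M$, $A'\to0$ uniformly on the event $|A_1-t_K|\le M$.*

**Proof.** Take the density proportional to $e^{-\sqrt2|t|}$ on the convex set
$$\{(t,z'):\ |t|/K+\|z'\|_\infty/\sqrt3\le1\}.$$
Its covariance is diagonal and tends to $I$. Rescale the coordinates, by factors tending to $1$, to make it isotropic. Let $t_K$ be the image of $K-\sqrt K$.

Before rescaling, the first marginal is proportional to $e^{-\sqrt2|t|}(1-|t|/K)^{p-1}$ on $[-K,K]$. Its logarithm is concave, with slope $-\sqrt2-(p-1)/\sqrt K$ at $K-\sqrt K$. This gives part 1. The sections at bounded distance from that point have diameter $O(K^{-1/2})$, which gives part 2. ∎

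These laws have compact support. However, for standard Gaussian $G$, the law of $(A+\delta G)/\sqrt{1+\delta^2}$ belongs to $\mathcal F_p$ and converges to that of $A$ in total variation as $\delta\to0$. All test functions and predictors used with Lemma 6.3 are bounded, so the resulting lower bounds hold for the suprema over $\mathcal F_p$. We write $\chi(t)=(1-|t|)_+$.

**Proof of Theorem 3.1.** The two statements differ by an exchange of $A$ and $B$, so we treat $\mathcal P_0$. Put $s=s(f_2)$.

*Upper bound.* For a Borel set $E$, let $g(a)=\mathbf P(\sigma_1a+\sigma_2B\in E)$. This function is $\tau s$-Lipschitz. The stationary probability of a step from $E$ to $E^c$ is $\phi=\mathbf E\,g(A)(1-g(A))$.

Let $h$ be $g$ truncated to $[1/4,3/4]$. Replacing $E$ by $E^c$ if necessary, assume that $h(A)$ has a median $\mu\le1/2$. The gradient of $h$ vanishes almost everywhere outside $\{1/4<g<3/4\}$, a set of probability at most $16\phi/3$. By (5),
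$$\mathbf P(g(A)\ge3/4)\le4\,\mathbf E|h(A)-\mu|\le C\tau s\phi .$$
Where $g<3/4$ we have $g\le4g(1-g)$. Hence $\mathbf P(\Theta\in E)=\mathbf Eg(A)\le C(1+\tau s)\phi$. The conductance is therefore at least $c/(1+\tau s)$. By Cheeger's inequality [8], the spectral gap is at least a constant times its square.

*Lower bound.* Since $T_0\ge1$, we may assume $\tau s\ge10$. Rotate so that $s=s_1(f_2)$, and let $\mu(\cdot)$ be as in Lemma 6.2. This function is locally bounded, because $f_2$ is positive and continuous with bounded upper level sets. The variable $D=(B_1-\mu(B'))/\tau$ satisfies
$$\mathbf P(|D|>h)\le e^{-\tau sh/2}\le e^{-5h}. \tag{6}$$
Choose $M$ with $\mathbf P(|B'|>M)\le(\tau s)^{-2}$. Take $A$ from Lemma 6.3 and write $W=\Theta/\sigma_2=\tau A+B$. Define
$$F=\chi(A_1-t_K),\qquad \hat F=\chi\Big(\frac{W_1-\mu(W')}\tau-t_K\Big)\mathbf 1\{|W'|\le M\}.$$
Then $F$ is a function of $U$, and $\hat F$ is a function of $\Theta$. The conditional expectation of $(F-\hat F)^2$ given $A=(t_K+t,a')$ is
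$$J(t,a')=\mathbf E\Big[\chi(t)-\chi\Big(t+\frac{B_1-\mu(B'+\tau a')}\tau\Big)\mathbf 1\{|B'+\tau a'|\le M\}\Big]^2 .$$
It is continuous in $a'$, since translation is continuous in $L^1$.

Let $|t|>1$ and $|a'|\le2\sqrt p$. The bracket can be non-zero only if $B'$ lies in a fixed bounded set and $|D|\ge|t|-M'$, for a constant $M'$ independent of $t$ and $a'$. By (6), $J(t,a')=O(e^{-5|t|})$ uniformly in $a'$. Lemma 6.3 and dominated convergence give
$$\lim_{K\to\infty}\frac{\mathbf E(F-\hat F)^2}{q_K(t_K)}=\int e^{-\sqrt2t}J(t,0)\,dt .$$
The difference $\chi(t)-\chi(t+D)$ has modulus at most $|D|$. It is supported on a set of length at most $4$ within $\{|t|\le1+|D|\}$. By (6), the limit is therefore at most
$$4\,\mathbf E\,D^2e^{\sqrt2(1+|D|)}+C\,\mathbf P(|B'|>M)\le C(\tau s)^{-2}.$$
On the other hand, $\operatorname{Var}F/q_K(t_K)\to\int\chi(t)^2e^{-\sqrt2t}dt>0$. By (2), $T_0\ge c(\tau s)^2$ for large $K$. ∎

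**Proof of Theorem 3.3.** For $R\in\{0,I\}$, use Theorem 3.1 and Proposition 3.2.

Otherwise the ranges of $I-R$ and $R$ are non-zero and together span $\mathbb R^p$. Since $p\ge2$, the vectors $(I-R)u$ and $Rv$ are linearly independent for some pair $(u,v)$, and hence for an open set of pairs. Choose such unit vectors with $u,v$ also linearly independent.

Let $A=\alpha u+A^\perp$ and $B=\beta v+B^\perp$ be independent copies of the vector in Lemma 6.3, rotated to have axes $u$ and $v$. The $p\times2$ matrices $(\sigma_1u,\ \sigma_2v)$ and $(\sigma_1(I-R)u,\ -\sigma_2Rv)$ have left inverses $L_1$ and $L_2$. Both $L_1\Theta$ and $L_2U$ differ from $(\alpha,\beta)$ by at most $M(|A^\perp|+|B^\perp|)$, with $M$ independent of $K$.

Put $\Phi(a,b)=\chi(a-t_K)\chi(b-t_K)$ and $F=\Phi(\alpha,\beta)$. The differences $F-\Phi(L_1\Theta)$ and $F-\Phi(L_2U)$ vanish unless both $\alpha$ and $\beta$ lie within $1+4M\sqrt p$ of $t_K$. That event has probability $O(q_K(t_K)^2)$, and on it both differences tend to zero uniformly. Meanwhile $\operatorname{Var}F/q_K(t_K)^2$ has a positive limit. Lemma 6.1 shows that $T_R$ is unbounded. ∎

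The remaining proofs adjoin a nonlinear statistic to a log-concave vector as a new coordinate. Such liftings are familiar in convex geometry, and we claim no novelty for a single step. The work lies in making the estimation error contract when the step is repeated. For $\xi\in\mathbb R^3$, write $Q(\xi)=\xi_1\xi_2\xi_3$ and $w(\xi)=|\xi|^2+|\xi|^4$.

**Lemma 6.4.** *Let $\eta>0$. Consider a random vector with three distinguished coordinates $\xi$, whose density is $e^{-\eta w(\xi)}$ times a positive symmetric log-concave function. Take $\ell$ independent copies, with distinguished coordinates $\xi^1,\dots,\xi^\ell$, and an independent variable $L$ with density $e^{-|t|}/2$. Put*
$$N=\frac1d\Big(\sum_{j=1}^\ell Q(\xi^j)+\frac L\eta\Big),\qquad d^2=\ell\,\mathbf EQ(\xi)^2+\frac2{\eta^2}. \tag{7}$$
*Then $\operatorname{Var}N=1$, and the joint density of $N$ and the copies is positive, symmetric and log-concave.*

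**Proof.** The function $Q$ is odd, which gives the symmetry and the variance. The Hessian of $w$ is at least $(2+4|\xi|^2)I$, and that of $Q$ has norm at most $\sqrt2|\xi|$. So $w\pm Q$ are convex. The joint density is a positive log-concave function times $e^{-\eta\Psi}$, where
$$\Psi=\sum_jw(\xi^j)+\Big|dN-\sum_jQ(\xi^j)\Big|=\max_\pm\Big\{\pm dN+\sum_j(w\mp Q)(\xi^j)\Big\}$$
is convex. ∎

**Proof of Theorem 3.4.**

*The triples.* Consider the density proportional to $\exp\{-\|z\|_\infty-\eta w(z)\}$ on $\mathbb R^3$. It is invariant under permutations and sign changes of the coordinates. Let $\xi$ have this law rescaled to unit variances, and put $m_2=\mathbf E\xi_1^2\xi_2^2$ and $m_3=\mathbf EQ(\xi)^2$.

For $\eta=0$, the unscaled vector is a Gamma$(4,1)$ variable times an independent uniform point of $[-1,1]^3$. The second, fourth and sixth moments of that Gamma law are $20$, $840$ and $60480$. Hence the unscaled variance is $20/3$, and
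$$m_2=840/20^2=2.1,\qquad m_3=60480/20^3=7.56 .$$
By dominated convergence we can fix a universal $\eta>0$ for which the unscaled variance exceeds $1$ and
$$m_2\ge2,\qquad 3m_2\le0.9\,m_3 . \tag{8}$$
The rescaling increases the coefficients of $|\xi|^2$ and $|\xi|^4$ in the exponent, so Lemma 6.4 applies to $\xi$.

*The blocks.* Call the vector $(N,\xi^1,\dots,\xi^k)$ given by (7), with $\ell=k$, a *block*. By the sign symmetries, $Q(\xi)$ is uncorrelated with each $\xi_i$. So the density of a block belongs to $\mathcal F_{3k+1}$.

Write this density as $e^{-V}$, and that of $\xi$ as $e^{-V_0}$. Almost everywhere,
$$\partial_NV=\eta d\operatorname{sgn}L,\qquad \nabla_{\xi^j}V=\nabla V_0(\xi^j)-\eta\operatorname{sgn}(L)\nabla Q(\xi^j).$$
The vectors $\nabla V_0(\xi^j)$ and $\nabla Q(\xi^j)$ have mean zero and bounded second moments, and are independent for different $j$. Hence
$$\mathbf E(v\cdot\nabla V)^2\le Ck|v|^2 . \tag{9}$$

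*The tree.* Let $H$ be the least even integer with $0.9^H\le1/k$. Take the complete $3k$-ary tree with leaves at height $0$ and root $o$ at height $H$. Group the children of each internal vertex into $k$ triples.

Attach two variables $N_v$ and $\xi_v$ to every vertex $v$. For each internal $v$, the variable $N_v$ together with the variables $\xi_u$ of its children forms a block. The variables $N_v$ at the leaves, and $\xi_o$, are standard Gaussian. All these blocks and Gaussian variables are independent. Define
$$(A_v,B_v)=\begin{cases}(N_v,\xi_v)&\text{if $v$ has even height},\\ (\xi_v,N_v)&\text{if $v$ has odd height}.\end{cases}$$
Each block lies entirely in $A$ or entirely in $B$. So $A$ and $B$ are independent, and each has a positive symmetric isotropic log-concave density. We list the root coordinate first.

*The estimator.* Part 1 is trivial if $ab=0$, so assume otherwise. Put $\lambda_h=a$ for even $h$ and $\lambda_h=b$ for odd $h$. At a vertex $v$ of height $h$, the vector $W=aA+bB$ has coordinate
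$$W_v=\lambda_hN_v+\lambda_{h+1}\xi_v .$$
We construct an estimator $\hat N_v$ from the coordinates of $W$ strictly below $v$. Its error will have mean zero and a variance $e_h$ depending only on the height. At the leaves take $\hat N_v=0$, so that $e_0=1$.

Let $v$ have height $h+1$. For each child $u$ put
$$\hat\xi_u=\frac{W_u-\lambda_h\hat N_u}{\lambda_{h+1}}=\xi_u+\frac{\lambda_h}{\lambda_{h+1}}(N_u-\hat N_u).$$
The error $N_u-\hat N_u$ involves only the blocks and leaf variables $N$ attached to $u$ and its descendants. In particular it does not involve $\xi_u$. So the errors $\hat\xi_u-\xi_u$ are independent of each other and of the block at $v$. They have mean zero and variance $x=\lambda_h^2e_h/\lambda_{h+1}^2$.

For the $j$th triple of children let $\Delta_j=Q(\hat\xi^j)-Q(\xi^j)$. Expanding the product gives seven orthogonal terms. Thus $\Delta_j$ has mean zero, is orthogonal to $Q(\xi^j)$, and has second moment
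$$D=3m_2x+3x^2+x^3 .$$
Set $\gamma=m_3/(m_3+D)$ and $\hat N_v=(\gamma/d)\sum_jQ(\hat\xi^j)$. Then
$$N_v-\hat N_v=\frac1d\Big[\sum_j\{(1-\gamma)Q(\xi^j)-\gamma\Delta_j\}+\frac L\eta\Big]$$
has mean zero, and
$$e_{h+1}=\frac1{d^2}\Big(\frac{k\,m_3D}{m_3+D}+\frac2{\eta^2}\Big)\le\frac D{m_3+D}+\frac Ck .$$
By (8), $3m_2x\le0.9\,xm_3$ and $3x^2+x^3\le0.9\,xD$. Hence $D/(m_3+D)\le0.9\,x$ for every $x\ge0$, and
$$\lambda_{h+1}^2e_{h+1}\le0.9\,\lambda_h^2e_h+C\max(a^2,b^2)/k .$$
Iterating gives $a^2e_H\le C\max(a^2,b^2)/k$. Since $A_1=N_o$, this proves part 1 for the tree vectors.

*The error laws.* Let $(\tilde A,\tilde B)$ be an independent copy of $(A,B)$. Let $f_1$ and $f_2$ be the densities of $(A,\tilde B)$ and $(B,\tilde A)$, padded with independent standard Gaussians to dimension $p$. They differ by a permutation of coordinates, and part 1 still holds.

The dimension needed is at most $4(3k)^H\le\exp(C\log^2k)$, which is at most $p$ if $c_0$ is small. Scores of independent blocks are orthogonal, so (9) and Cauchy–Schwarz give $s(f_i)^2\le Ck$.

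*Parts 2 and 3.* Given $aA+bB$, the variables $aA_1$ and $bB_1$ have the same conditional variance. For $\sigma_1=\sigma_2$, apply part 1 with $(a,b)=(1,1)$ and with $(a,b)=(1-\rho,-\rho)$. Take $F=A_1$ if $\rho\le1/2$, and $F=B_1$ if $\rho\ge1/2$. Its expected conditional variances given $\Theta$ and given $U$ are both at most $C/k$. Lemma 6.1 gives part 2.

For $\sigma_1\le\sigma_2$, part 1 gives $\mathbf E\operatorname{Var}(A_1\mid\Theta)\le C/(k\tau^2)$. By (2), $T_0\ge\max(1,ck\tau^2)$. Theorem 3.1 supplies the matching upper bound. ∎

**Proof of Theorem 4.1.** Constants may now depend on $m$. By reducing $c_2$ we may assume that $k$ is large.

*The error law.* We define laws $\nu_h$ on trees of height $h$, with parameters $\eta$ and $\ell$ to be chosen. Let $\nu_0$ be standard Gaussian on a single vertex. Given $\nu_h$, take three independent trees with this law and reweight their joint density by $e^{-\eta w(\xi)}$, where $\xi$ lists their three roots. Call the normalised law $\nu_h^*$. Apply Lemma 6.4 to $\ell$ copies of $\nu_h^*$, make $N$ the new root, and call the result $\nu_{h+1}$.

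By induction, $\nu_h$ is positive, symmetric and log-concave, with root variance one. Its covariance is also diagonal. To see this, take distinct vertices $u,v$, named so that $u$ is not an ancestor of $v$. Another member of the triple containing $u$ has a subtree avoiding $v$. Reversing all signs in that subtree and in the subtree of $u$ preserves the density. This reverses the coordinate at $u$ and fixes the one at $v$.

*The recursion.* Take $m$ independent trees with law $\nu_h$. Let $x_h$ be the expected conditional variance of the mean of their roots, given all differences between the trees. Then $x_h\le1/m$.

Let $z^i$ be the root of the $i$th tree, and $\hat z^i$ its conditional expectation given the differences. The residual $z^i-\hat z^i$ is the same for every $i$, and has variance $x_h$. Therefore
$$\mathbf E\,\hat z^i\hat z^{i'}=\mathbf 1\{i=i'\}-x_h .$$
Now take three independent families of $m$ such trees, and let $\bar Q=m^{-1}\sum_iz_1^iz_2^iz_3^i$. Its conditional expectation given the differences within each family is $m^{-1}\sum_i\hat z_1^i\hat z_2^i\hat z_3^i$. The mean square error of this predictor is
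$$\frac1m-\frac1{m^2}\sum_{i,i'}(\mathbf 1\{i=i'\}-x_h)^3=\frac{3x_h-3x_h^2+mx_h^3}m .$$

The roots are log-concave with unit variance, so their moments are bounded uniformly in $h$, $\eta$ and $\ell$. By Jensen's inequality, the density of $\nu_h^*$ with respect to $\nu_h^{\otimes3}$ is at most $e^{C\eta}$. The reweighting therefore multiplies the error of the predictor by at most $e^{Cm\eta}$. Also, $e^{-\eta w}\ge1-\eta w$ shows that $\mathbf EQ^2\ge1-C\eta$ under $\nu_h^*$.

In (7), the errors of the best predictors of the $\ell$ terms $\bar Q$ are independent and centred. For small $\eta$ we obtain
$$x_{h+1}\le(1+C\eta)\,\frac{3x_h-3x_h^2+mx_h^3}m+\frac C{\eta^2\ell}. \tag{10}$$

Suppose that $m\ge4$. Take $\eta$ to be a small constant and $\ell=k$. Since $mx_h\le1$, (10) gives $x_{h+1}\le0.9x_h+C/k$. So $x_H\le C/k$ for some $H\le C\log k$. The tree has at most $\exp(C\log^2k)$ vertices.

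Suppose that $m=3$. Take $\eta=1/k$ and $\ell=k^4$. Then
$$x_{h+1}\le x_h-\tfrac23x_h^2+Cx_h/k+C/k^2 .$$
For a suitable $C'\ge1$, the inequality $x_h\ge C'/k$ therefore implies $x_{h+1}\le x_h-x_h^2/3$, and hence $1/x_{h+1}\ge1/x_h+1/3$. So $x_H\le C'/k$ for some $H\le3k$. The tree has at most $\exp(Ck\log k)$ vertices.

In either case, rescale the non-root coordinates of $\nu_H$ to unit variance. This does not change $x_H$. Let $(z_o,z')$ and $(\tilde z_o,\tilde z')$ be independent with the resulting law, where the root is listed first. Let $f_1$ and $f_2$ be the densities of
$$(z_o,\ z',\ G)\qquad\text{and}\qquad(\tilde z_o,\ \tilde G,\ \tilde z'),$$
where $G,\tilde G$ are independent standard Gaussian vectors of the same dimension as $z'$. Pad both with Gaussians to dimension $p$, which is possible if $c_1$ is small. These densities belong to $\mathcal F_p$ and differ by a permutation.

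*The conditional variances.* Put $E_i=Z_{1i}+Z_{2i}$, and let $\Theta^{(1)}$ be the first coordinate of $\Theta$. We use the classical link between flat priors and location estimation [15]. The posterior law of all the errors is their product law conditioned on $E_i-E_1=y_i-y_1$ for every $i$, and $\Theta=\bar y-\bar E$. Averaging over the data recovers the product law.

Given the data, conditioning on $X$ fixes all the $Z_{1i}$ and the differences between the $Z_{2i}$. Conditioning on $\tilde X$ does the same with the roles exchanged. Consequently, with expectations taken also over the data,
$$\mathbf E\operatorname{Var}(\Theta^{(1)}\mid X,Y)=\mathbf E\operatorname{Var}(\Theta^{(1)}\mid\tilde X,Y)=x_H\le C/k . \tag{11}$$

*The posterior variance.* Let $g_0$ be the density of $(z_o,z'+\tilde G)$. Theorem 3.1, with Gaussian hidden error and $\tau=1$, shows that $z_o$ has expected conditional variance at least $c$ when all of $(z_o,z')$ is observed with standard Gaussian noise. A fortiori, $\mathbf E\operatorname{Var}(z_o\mid z'+\tilde G)\ge c$. Lemma 6.2 then gives $s_1(g_0)\le C$.

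Apart from the padding, the density of $E_i$ is
$$g(t,u,u')=\int g_0(t-t',u)\,g_0(t',u')\,dt',$$
so $s_1(g)\le s_1(g_0)\le C$. The posterior density $\pi_y(\theta)\propto\prod_ig(y_i-\theta)$ is positive and log-concave. Averaging over the data,
$$\mathbf E\,s_1(\pi_Y)=\mathbf E\Big|\sum_i\partial_1\log g(E_i)\Big|\le m\,s_1(g)\le C .$$
By Markov's inequality and Lemma 6.2, $\operatorname{Var}(\Theta^{(1)}\mid Y)\ge c\alpha^2$ with probability at least $1-\alpha/3$.

*Conclusion.* Apply Markov's inequality to both terms of (11). With probability at least $1-\alpha$, the posterior standardisation $F$ of $\Theta^{(1)}$ has expected conditional variance at most $\epsilon^2=C/(\alpha^3k)$ given $X$, and also given $\tilde X$. Given $\Theta$, its conditional variance is zero.

Lemma 6.1 gives part 1, after conditioning on the order of the updates if it is random. The Dirichlet form of $F$ under any mixture of $\mathcal P_0$ and $\mathcal P_1$ is at most $\epsilon^2$, which gives part 2. ∎

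## References

[1] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

[2] K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

[3] P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[4] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*, 2022.

[5] A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350, 2001.

[6] A. E. Gelfand, S. K. Sahu and B. P. Carlin. Efficient parametrisations for normal linear mixed models. *Biometrika* 82, 479–488, 1995.

[7] B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

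[8] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309, 557–580, 1988.

[9] J. S. Liu, W. H. Wong and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40, 1994.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358, 2007.

[11] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 1–43, 2009.

[12] O. Papaspiliopoulos and G. Roberts. Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* 36, 95–117, 2008. arXiv:0710.4234.

[13] O. Papaspiliopoulos, G. O. Roberts and M. Sköld. Non-centered parameterizations for hierarchical models and data augmentation. *Bayesian Statistics 7*, 307–326, 2003.

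[14] O. Papaspiliopoulos, G. O. Roberts and M. Sköld. A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22, 59–73, 2007.

[15] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 391–421, 1939.

[16] G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. Ser. B* 59, 291–317, 1997.

[17] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113, 1975.

[18] Y. Yu and X.-L. Meng. To center or not to center: that is not the question. *J. Comput. Graph. Statist.* 20, 531–570, 2011.
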